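\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}

\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\Fin}{\hfill$\Box$\medskip}
\newcommand{\supp}{\operatorname{supp}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The least cost of fast null controls for a parabolic-elliptic coupled system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of null controls in small time $T$ for a heat equation with a potential $a(x,t)$, coupled to an elliptic equation through constant coefficients. The control acts in one equation, on a non-dense open subset of a bounded domain of $\R^N$. For every bounded potential, the cost is at least of order $T^{-3(N+2)/4}$ if the control is in the elliptic equation and $T^{-5(N+2)/4}$ if it is in the parabolic one. When the couplings are non-zero, some arbitrarily small potentials attain both rates, so the cost need not be exponential. For potentials of Gevrey order $s\ge2$ in time, the logarithm of the cost is at least of order $T^{-(N+2)/(N+2s-2)}$, which is the usual $1/T$ for $s=2$. For every $N$ and $s>2$, this is attained up to logarithms in a model case: a cascade system whose elliptic equation is controlled near the whole boundary.
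\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 93B05, 93B07, 35M33.

\noindent{\bf Keywords:} Null controllability, parabolic-elliptic systems, cost of fast controls, Gevrey classes.

\section{Introduction and main results}

Consider a bounded connected open set $\Om\subset\R^N$ ($N\ge1$) with $C^2$ boundary, and a non-empty open set $\Og\subset\Om$ that is not dense in $\Om$. For $0<T\le1$ we put $Q_T=\Om\times(0,T)$ and $\Og_T=\Og\times(0,T)$.

We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Om)$, and also $\|\cdot\|$ for the operator norm. The Dirichlet eigenvalues of $-\Delta$ are $\mu_1<\mu_2\le\dots$, with orthonormal eigenfunctions $e_i$. The letter $C$ stands for positive constants that may depend on the data, but not on $T$ or on the asymptotic parameters of the proofs.

Given $a\in L^\infty(Q_1)$ and real numbers $b,c,d$ with $d<\mu_1$, we deal with the systems
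\begin{equation}\label{P}
\left\{\begin{array}{l}
y_t-\Delta y=a(x,t)y+bz+v1_\Og\ \text{ in } Q_T,\\
-\Delta z=cy+dz\ \text{ in } Q_T,\\
y=z=0\ \text{ on }\partial\Om\times(0,T),\qquad y(0)=y^0
\end{array}\right.
\end{equation}
and
\begin{equation}\label{E}
\left\{\begin{array}{l}
y_t-\Delta y=a(x,t)y+bz\ \text{ in } Q_T,\\
-\Delta z=cy+dz+w1_\Og\ \text{ in } Q_T,\\
y=z=0\ \text{ on }\partial\Om\times(0,T),\qquad y(0)=y^0.
\end{array}\right.
\end{equation}

The {\it cost} $K_p(T)\in[0,\infty]$ is the least constant such that every $y^0\in L^2(\Om)$ admits a control $v$ in \eqref{P} with
$$
y(T)=0,\qquad \|v\|_{L^2(\Og_T)}\le K_p(T)\|y^0\|.
$$
The cost $K_e(T)$ of \eqref{E} is defined in the same way. Adding a terminal condition on $z$ would not affect our results, since in all our examples $y$ and $z$ vanish near $t=T$.

These are the linearized systems of Fern\'andez-Cara, L\'imaco and de Menezes \cite{FLM}, who proved that \eqref{P} is null-controllable if $c\ne0$ and that \eqref{E} is null-controllable if $b\ne0$. Their Carleman parameter is of order $T+T^2$, which leads to costs at most $e^{C/T}$ for every bounded potential. Related systems and their parabolic approximations are treated in \cite{BC,CGP,FLM2,HL}, and heat equations with other nonlocal terms in \cite{BH,FLZ,Ol}.

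For the heat equation, the order $e^{C/T}$ is optimal \cite{Gu,FZ,Mi1}, and a weighted energy estimate shows that no bounded potential can lower it. The reason is that a control is felt at a fixed distance only through a Gaussian tail. This reason is not available for \eqref{P} and \eqref{E}, and we know of no earlier lower bound for their cost with a variable potential. Our purpose is to find out how far below $e^{C/T}$ the cost can go.

Our first two results answer this question for bounded potentials.

\begin{theorem}\label{T1}
For every $a\in L^\infty(Q_1)$ and all small $T$,
$$
K_e(T)\ge C^{-1}T^{-3(N+2)/4},\qquad K_p(T)\ge C^{-1}T^{-5(N+2)/4}.
$$
\end{theorem}

\begin{theorem}\label{T2}
Let $b\ne0$ and $\delta>0$. There is a potential $a\in L^\infty(Q_1)$, with $|a|\le\delta$, such that for all small $T$
$$
K_e(T)\le C\,T^{-3(N+2)/4}\quad\text{and, if $c\ne0$,}\quad K_p(T)\le C\,T^{-5(N+2)/4}.
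$$
The first bound is achieved by controls $w=w_0(t)g(x)$ with a fixed profile $g$.
\end{theorem}

Note that one potential serves for all small $T$ and all $y^0$, and that $\Og$ can be arbitrarily small.

This potential oscillates quickly in time. To measure how much oscillation is needed, let $\mathcal G^s$ be the class of $a\in C^\infty([0,1];L^\infty(\Om))$ such that $|\partial_t^ka|\le C^{k+1}k!^s$ for some $C$ and all $k\ge0$. No regularity in $x$ is required. We set
$$
\beta=\frac{N+2}{N+2s-2}.
$$

\begin{theorem}\label{T3}
Let $s\ge2$ and $a\in\mathcal G^s$. Then, for all small $T$,
$$
\min\{K_e(T),K_p(T)\}\ge\exp\big(C^{-1}T^{-\beta}\big).
$$
\end{theorem}

\begin{theorem}\label{T4}
Let $s>2$. Suppose that $b\neq0$, $c=d=0$ and $\Om\setminus\Og$ is compact. There is $a\in\mathcal G^s$ such that, for all small $T$,
$$
K_e(T)\le\exp\big(C\,T^{-\beta}|\log T|^7\big).
$$
\end{theorem}

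Since $\beta=1$ for $s=2$, the order $e^{C/T}$ is exact for every potential in $\mathcal G^2$, in particular for those independent of $t$. By Theorem \ref{T4}, this general statement is false in every dimension if $2$ is replaced by a larger number. We do not know whether $\beta$ is optimal for other $c$, $d$ and $\Og$, or for \eqref{P}.

The proofs rest on the following observation. Far from $\Og$, the control is felt instantly through the elliptic equation, but only along a few spatial profiles. About $n=T^{-N/2}$ modes survive the dissipation. An oscillating potential lets one profile act on all of them, each at its own time frequency. The control is integrated $k$ times before it excites that profile, with $k=1$ in \eqref{E} and $k=2$ in \eqref{P}. The resulting cost $(T/n)^{-k-1/2}$ is Seidman's finite-dimensional rate \cite{Se} with $T/n$ in place of $T$. Conversely, the lower bounds come from counting the conditions under which an adjoint state is almost invisible to these profiles.

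Several ideas are borrowed. Dimension counting as a source of instability is familiar in inverse problems \cite{Ma,KRS}. Lemma \ref{L2} is a form of the subtraction of low-order terms from a Green kernel, used in unique continuation \cite{Sa}. The time iterations follow Lebeau and Robbiano \cite{LR}, in the approximate form of \cite{Mi2}. Beauchard and Marbach \cite[Section 6.10]{BM} observed that one scalar control can cheaply steer infinitely many ordinary differential equations with time-dependent input coefficients.

Section \ref{S2} collects some estimates for the adjoint system. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S3}, Theorem \ref{T3} in Section \ref{S4} and Theorem \ref{T4} in Section \ref{S5}. Two technical lemmas are proved in Appendix A.

\section{Some estimates for the adjoint system}\label{S2}

Let $G=(-\Delta-d)^{-1}$, with Dirichlet conditions, and $\kappa=bc$. After elimination of $z$, both systems read
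$$
y_t=\Delta y+ay+\kappa Gy+f,\qquad f=v1_\Og\ \text{ or }\ f=bG(w1_\Og).
$$
We write the adjoint equation forwards in time:
\begin{equation}\label{adj}
\varphi_t=\Delta\varphi+\tilde a\varphi+\kappa G\varphi,\qquad \tilde a(t)=a(T-t).
\end{equation}
Dirichlet conditions are understood in all evolution equations on $\Om$. We have
\begin{equation}\label{dual}
(y(T),\varphi(0))=(y^0,\varphi(T))+\int_0^T(f(T-t),\varphi(t))\,dt .
\end{equation}
Hence, whenever the corresponding cost is finite,
\begin{equation}\label{obs}
\|\varphi(T)\|\le K_p(T)\|\varphi\|_{L^2(\Og_T)},\qquad
\|\varphi(T)\|\le |b|K_e(T)\|G\varphi\|_{L^2(\Og_T)}.
\end{equation}

If $W$ is a positive Lipschitz function on $\overline\Om$, we put $\|u\|_W=\|Wu\|$ and use the same symbol for the operator norm. The next lemma is classical; see \cite{BT} for (i) and \cite{Da} for the method in (iii).

\begin{lemma}\label{L1}
Let $A(t)$, $0\le t\le T\le1$, be a strongly measurable family of operators with $\|A(t)\|\le M$. The constants $C$ below depend only on $M$.
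\begin{itemize}
\item[(i)] If $u_t=\Delta u+Au$, $u(0)\in H_0^1(\Om)$, $\|u(0)\|=1$ and $\|\nabla u(0)\|^2\le\lambda$, then $\|u(t)\|\ge C^{-1}e^{-\lambda t}$.
\item[(ii)] If $r_t=\Delta r+Ar+F_t$, with $F\in H^1(0,T;L^2(\Om))$ and $r(0)=F(0)=0$, then
$$
\|r\|_{L^2(Q_T)}+T^{-1/2}\Big\|r(T)-\int_0^Te^{(T-t)\Delta}F_t\,dt\Big\|\le C\|F\|_{L^2(Q_T)}.
$$
\item[(iii)] If $|\nabla W|\le\gamma W$, then $\|e^{\zeta\Delta}\|_W\le e^{2\gamma^2|\zeta|}$ for $|\arg\zeta|\le\pi/4$. If also $\|A(t)\|_W\le M'$ and $u_t=\Delta u+Au$, then $\|u(t)\|_W\le e^{(2\gamma^2+M')t}\|u(0)\|_W$.
\end{itemize}
\end{lemma}

For the lower bounds, we choose the origin and a small $R>0$ so that the ball $B_{2R}$ has its closure in $\Om\setminus\overline\Og$. For large $\lambda$, rescaled bump functions with disjoint supports span a space $E_\lambda\subset H_0^1(B_R)$ such that
\begin{equation}\label{Elam}
\dim E_\lambda\ge C^{-1}\lambda^{N/2},\qquad \|\nabla u\|^2\le\lambda\|u\|^2\quad\forall u\in E_\lambda .
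\end{equation}

\section{The cost for bounded potentials}\label{S3}

\noindent{\sc Proof of Theorem \ref{T1}:}
We first split $G$ into a short-range part and a smoothing part. Put $p=2N+4$. Let $\rho$ be a radial Lipschitz function equal to $0$ in $B_R$ and to $1$ outside $B_{2R}$. Take a finite smooth partition of unity $\{\chi_j\}$ on $\overline\Om$ such that each $\chi_j$ is constant near $\partial\Om$ and $\rho$ oscillates by at most $1/(2p)$ on $\supp\chi_j$. Define
$$
S=\sum_{\supp\chi_j\cap\supp\chi_k=\emptyset}\chi_jG\chi_k,\qquad G_0=G-S,\qquad W=T^{-p\rho}.
$$
The operators $S$ and $G_0$ are self-adjoint and independent of $T$. On the union of two intersecting supports, $W$ varies by a factor at most $1/T$. Hence $\|G_0\|_W\le C/T$. Also, $|\nabla W|\le C|\log T|\,W$.

If the supports of $\chi_j$ and $\chi_k$ are disjoint and $\psi=G(\chi_kf)$, interior regularity gives
$$
(-\Delta-d)(\chi_j\psi)=-2\nabla\chi_j\cdot\nabla\psi-\psi\Delta\chi_j\in C_c^\infty(\Om).
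$$
Thus $S$ is bounded from $L^2(\Om)$ into the domain of every power of $\Delta$. As $S$ is self-adjoint and $\|\Delta Se_i\|^2\le\|Se_i\|\,\|\Delta^2Se_i\|$, the numbers
$$
\eps_i=\|Se_i\|+\|\Delta Se_i\|
$$
decay faster than any power of $i$.

For $u^0\in E_{1/T}$, let $u$ solve $u_t=\Delta u+\tilde au+\kappa G_0u$, $u(0)=u^0$. By Lemma \ref{L1}(iii), $\|u(t)\|_W\le C\|u^0\|$ on $[0,T]$. Since $W=T^{-p}$ on $\Og$,
\begin{equation}\label{loc}
\|u(t)\|_{L^2(\Og)}+\|G_0u(t)\|_{L^2(\Og)}\le CT^{p-1}\|u^0\|.
\end{equation}

We now choose $u^0$ so that $q=Su$ is small. Its coefficients $q_i=(u,Se_i)$ satisfy
$$
q_i'=(u,\Delta Se_i)+(\tilde au+\kappa G_0u,Se_i).
$$
Therefore $q_i(t)$ and $q_i'(t)$ are linear forms in $u^0$ of norm at most $C\eps_i$. Let $n=\dim E_{1/T}$. For each $i\le\sqrt n/2$, divide $(0,T)$ into $\lfloor n/(4i^2)\rfloor$ equal intervals, of length at most $8i^2T/n$, and require $q_i$ to have mean zero on each. These are fewer than $n/2$ conditions, so they define a subspace of dimension at least $n/2$.

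By Bessel's inequality, the sum of $\sum_i i^8\|q_i'\|^2_{L^2(0,T)}$ over an orthonormal basis of this subspace is at most $CT\sum_i i^8\eps_i^2\le CT$. So one of the basis vectors $u^0$ satisfies
$$
\sum_i i^8\|q_i'\|_{L^2(0,T)}^2\le C\,T/n\le C\,T^{(N+2)/2}.
$$
Put $F(t)=\int_0^tq$. For $i\le\sqrt n/2$, both $q_i$ and $F_i=(F,e_i)$ vanish somewhere in the closure of each interval of the $i$-th partition. Hence
$$
\|q_i\|_{L^2(0,T)}\le \frac{8i^2T}{n}\|q_i'\|_{L^2(0,T)},\qquad
\|F_i\|_{L^2(0,T)}\le \frac{8i^2T}{n}\|q_i\|_{L^2(0,T)}.
$$
The indices $i>\sqrt n/2$ contribute $O(T^p)$ to the norms of $q$ and $F$, by the decay of $\eps_i$. We obtain
$$
\|q\|_{L^2(Q_T)}\le CT^{3(N+2)/4},\qquad \|F\|_{L^2(Q_T)}\le CT^{5(N+2)/4}.
$$

Let $\varphi$ solve \eqref{adj} with $\varphi(0)=u^0$. Then $r=\varphi-u$ solves \eqref{adj} with the source $\kappa F_t$ and zero initial value, and $G\varphi=G_0u+q+Gr$. From Lemma \ref{L1}(ii) and \eqref{loc},
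$$
\|\varphi\|_{L^2(\Og_T)}\le CT^{5(N+2)/4},\qquad \|G\varphi\|_{L^2(\Og_T)}\le CT^{3(N+2)/4}.
$$
On the other hand, $\|\varphi(T)\|\ge C^{-1}$ by Lemma \ref{L1}(i). The result follows from \eqref{obs}.
\Fin

For the example, it is enough to reduce the state by a fixed factor in each short time interval.

\begin{proposition}\label{P1}
Let $b\ne0$ and $\delta,\theta\in(0,1)$. For every small $\tau$ there is a potential on $Q_\tau$, with $|a|\le\delta$, that has the following property. For each $y^0$, there is a control $w=w_0(t)g(x)$ in \eqref{E} such that
$$
\|y(\tau)\|\le\theta\|y^0\|,\qquad \|w\|_{L^2(\Og_\tau)}\le C\tau^{-3(N+2)/4}\|y^0\|.
$$
Here $g$ is independent of $\tau$ and $y^0$. If $c\neq0$, the same reduction is achieved in \eqref{P} by a control with $\|v\|_{L^2(\Og_\tau)}\le C\tau^{-5(N+2)/4}\|y^0\|$.
\end{proposition}

\noindent{\sc Proof:}
Fix $g\in C_c^\infty(\Og)$ with $g\ge0$, $g\not\equiv0$, and put
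$$
H=Gg,\qquad H_1=\Delta H+\kappa GH\in D(\Delta).
$$
Since $d<\mu_1$, the maximum principle and Hopf's lemma give $H\ge C^{-1}\operatorname{dist}(\cdot,\partial\Om)$. Let $\eta\in(0,1/2)$, $h=\eta\tau$ and $\ell=\eta\sqrt\tau$. Until $\eta$ is fixed, the constants do not depend on it.

{\it Step 1: the potential.}
In a grid of side $\ell$, consider the cubes that lie in $\Om$ at distance at least $\ell$ from $\partial\Om$. Label them $D_j$, $j_0<j\le j_1$, in order of increasing distance $\varrho_j$ to $\partial\Om$, where $j_0=\lceil\ell^{1-N}\rceil$. Then $j_1\le C\ell^{-N}$.

A boundary strip of width $\varrho$ has measure at most $C\varrho$, so $(j-j_0)\ell^N\le C\varrho_j$. Also $j_0\ell^N\le2\ell\le 2\varrho_j$. Consequently,
\begin{equation}\label{Hlow}
H\ge C^{-1}j\ell^N\quad\text{in } D_j .
\end{equation}

Let $\Pi$ be the orthogonal projector onto the span of the orthonormal functions $f_j=\ell^{-N/2}1_{D_j}$. Poincar\'e's inequality in the cubes and Hardy's inequality outside them give $\|u-\Pi u\|\le C\ell\|\nabla u\|$ for $u\in H_0^1(\Om)$. Therefore
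\begin{equation}\label{proj}
\|e^{\tau\Delta}(I-\Pi)\|=\|(I-\Pi)e^{\tau\Delta}\|\le C\eta .
\end{equation}

The functions $\sigma_j(t)=\sqrt{2/h}\,\cos(4\pi jt/h)$ are orthonormal in $L^2(0,h)$. We define
$$
a(x,t)=-\frac{\alpha}{H(x)}\sum_j\sigma_j'(t)f_j(x)\quad(0<t<h),\qquad \alpha=\delta_0(h\ell^N)^{3/2},
$$
and $a=0$ for $t\ge h$. By \eqref{Hlow}, $|a|\le C\delta_0$, and we fix $\delta_0>0$ so that $|a|\le\delta$. If $V\in H^1(0,h)$ and $V(0)=0$, then for $t\le h$
\begin{equation}\label{ibp}
\int_0^tVaH\,dt'=-\alpha V(t)\sum_j\sigma_j(t)f_j+\alpha\sum_j\Big(\int_0^tV'\sigma_j\,dt'\Big)f_j .
\end{equation}
By Bessel's inequality, the last term has norm at most $\alpha\|V'\|_{L^2(0,h)}$.

{\it Step 2: the controls.}
Assume $\|y^0\|=1$. Define $U$ and $U_1$ on $[0,h]$ by
$$
U'=-\frac1\alpha\Big(1-\cos\frac{2\pi t}{h}\Big)\sum_j(y^0,f_j)\sigma_j,\qquad U_1'=U,\qquad U(0)=U_1(0)=0 .
$$
The function $U'$ is a combination of the $\cos(2\pi kt/h)$ with $2j_0<k\le2j_1+1$. The factor $\cos(2\pi t/h)$ contributes only odd values of $k$. Hence
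$$
\alpha\int_0^hU'\sigma_j\,dt=-(y^0,f_j),
$$
\begin{equation}\label{Ucost}
\|U'\|_{L^2(0,h)}\le\frac2\alpha,\qquad \|U''\|_{L^2(0,h)}\le\frac{C}{\alpha h\ell^N}.
\end{equation}
All three functions $U'$, $U$, $U_1$ vanish at $0$ and $h$, and we extend them by zero. Integrating the cosine expansion and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{Usup}
|U|\le C\alpha^{-1}(h/j_0)^{1/2},\qquad |U_1|\le C\alpha^{-1}(h/j_0)^{3/2}\le C\ell^{-3/2}.
\end{equation}

Let $r$ solve
$$
r_t=\Delta r+ar+\kappa Gr+U(aH+H_1),\qquad r(0)=y^0 .
$$
Direct substitution shows that the following are controlled trajectories:
$$
\begin{array}{lll}
w=b^{-1}U'g, & y=UH+r & \text{for \eqref{E}},\\[2pt]
v=\kappa^{-1}(U''g-U'\Delta g-aU'g), & y=UH+\kappa^{-1}U'g+r & \text{for \eqref{P}}.
\end{array}
$$
In both cases $y(\tau)=r(\tau)$. Since $h\ell^N=\eta^{N+1}\tau^{(N+2)/2}$, \eqref{Ucost} gives the announced bounds on the controls once $\eta$ is fixed.

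{\it Step 3: the final state.}
Put $F(t)=\int_0^tU(aH+H_1)\,dt'$. From \eqref{ibp}--\eqref{Usup},
$$
\|F(t)\|\le C(j_1/j_0)^{1/2}+2+C\ell^{-3/2}\le C\ell^{-3/2}.
$$
The uncontrolled evolution of $y^0$ differs from $e^{\tau\Delta}y^0$ by $O(\tau)$. So Lemma \ref{L1}(ii) yields
$$
r(\tau)=e^{\tau\Delta}y^0+\int_0^he^{(\tau-t)\Delta}U(aH+H_1)\,dt+O(\tau\ell^{-3/2}).
$$
The contribution of $H_1$ equals $\int_0^hU_1e^{(\tau-t)\Delta}\Delta H_1\,dt$, which is also $O(\tau\ell^{-3/2})$. The contribution of $aH$ is
$$
\sum_{k\ge0}\frac{(-\Delta)^ke^{\tau\Delta}}{k!}\int_0^ht^kUaH\,dt,\qquad\text{where }\ \|(-\Delta)^ke^{\tau\Delta}\|\le k!\,\tau^{-k}.
$$
Apply \eqref{ibp} at time $h$ with $V=t^kU$. The integral equals $-\Pi y^0$ for $k=0$, and its norm is at most $2(k+1)h^k$ for every $k$. In view of \eqref{proj},
$$
\|y(\tau)\|\le C\eta+2\sum_{k\ge1}(k+1)\eta^k+C\eta^{-3/2}\tau^{1/4}.
$$
This is at most $\theta$ if we first fix $\eta$ small and then take $\tau$ small.
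\Fin

\noindent{\sc Proof of Theorem \ref{T2}:}
We may assume $\delta<1$. For each large $j$, divide $I_j=(2^{-j},2^{1-j})$ into consecutive intervals of lengths $2^{-j-k}$, $k=1,2,\dots$ On each of them, let $a$ be the translate of the potential of Proposition \ref{P1}, with $\theta=2^{-2(N+2)}$. Put $a=0$ elsewhere.

Given a small $T$, choose $j$ with $2^{1-j}<T\le2^{2-j}$. Use the controls of the proposition successively in $I_j$, and no control outside $I_j$. With $\nu=3(N+2)/4$ for \eqref{E} and $\nu=5(N+2)/4$ for \eqref{P}, the total norm is at most
$$
C\sum_{k\ge1}\theta^{k-1}2^{\nu(j+k)}\|y^0\|\le CT^{-\nu}\|y^0\|.
$$
The state $y$ is continuous in $L^2(\Om)$ and has norm at most $C\theta^k\|y^0\|$ after $k$ steps. It therefore vanishes for $t\ge2^{1-j}$.
\Fin

\section{The lower bound for Gevrey potentials}\label{S4}

We must now count spatial profiles and functions of time with exponential accuracy. For an integer $m\ge1$, let
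$$
W=1\ \text{ in } B_R,\qquad W=(|x|/R)^m\ \text{ in } B_{2R}\setminus B_R,\qquad W=2^m\ \text{ elsewhere}.
$$

\begin{lemma}\label{L2}
One can write $G=G_0+S$, where $\operatorname{rank}S\le Cm^{N-1}$ and
$$
\|G_0f\|_W+\|Sf\|\le C\|f\|_W\qquad\forall f\in L^2(\Om),
$$
with $C$ independent of $m$.
\end{lemma}

\noindent{\sc Proof:}
Let $Y$ run through a real orthonormal basis of spherical harmonics, and let $l$ denote the degree of $Y$. For $N=1$ there are just two, of degrees $0$ and $1$. With the notation $(x)_k=x(x+1)\cdots(x+k-1)$, put
$$
j_l(r)=r^l\sum_{k\ge0}\frac{(-dr^2/4)^k}{k!\,(l+N/2)_k}.
$$
Then $j_l(r)Y$ is annihilated by $\Delta+d$. As $R$ is small, $r^l/2\le j_l(r)\le2r^l$ on $(0,2R]$ for all $l$.

Let $X$ be the space of the $f\in L^2(\Om)$ with $\int_{B_{2R}}fj_lY\,dx=0$ whenever $l<m$. Its codimension is at most $Cm^{N-1}$. We claim that
\begin{equation}\label{claim}
\|Gf\|_W\le C\|f\|_W\qquad\forall f\in X .
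\end{equation}
The lemma then holds with $G_0=G\Pi_X$, where $\Pi_X$ is the projector onto $X$ that is orthogonal for $\|\cdot\|_W$. Indeed, $W\ge1$ gives $\|Sf\|\le\|Gf\|+\|G_0f\|_W$.

The part of $f$ outside $B_{2R}$ satisfies \eqref{claim}, because $W$ is maximal there. So let $f\in X$ be supported in $B_{2R}$. Let $u\in H_0^1(B_{2R})$ solve $-\Delta u-du=f$ in that ball, and extend it by zero. The components of $u$ and $f$ along $Y$ are related by
$$
u_Y(r)=\int_0^{2R}j_l(\min\{r,\varrho\})\,k_l(\max\{r,\varrho\})\,f_Y(\varrho)\varrho^{N-1}d\varrho,
$$
where
$$
k_l(r)=j_l(r)\int_r^{2R}\frac{\varrho^{1-N}d\varrho}{j_l(\varrho)^2},\qquad 0\le k_l(r)\le Cr^{-l}\ \text{ on }[R,2R].
$$

Fix $r\in[R,2R]$. If $l\ge m$, the kernel is at most $C$ for $\varrho\ge r$ and at most $C(\varrho/r)^m$ for $\varrho<r$. If $l<m$, we may subtract $k_l(r)j_l(\varrho)$ from the kernel, since $f\in X$. The new kernel vanishes for $\varrho<r$ and has modulus at most $C(\varrho/r)^m$ for $\varrho\ge r$. In all cases we have the bound $CW(\varrho)/W(r)$. We apply the Cauchy--Schwarz inequality, sum over $Y$, and use $\|u\|\le C\|f\|$ in $B_R$. This gives $\|u\|_W\le C\|f\|_W$.

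It remains to estimate $Gf-u$. For $\psi\in L^2(\Om)$, let $Z$ solve $\Delta Z+dZ=0$ in $B_{2R}$ with $Z=G\psi$ on $\partial B_{2R}$. Then
$$
(Gf-u,\psi)=\int_{B_{2R}}fZ\,dx,\qquad Z=\sum_Y z_Y\frac{j_l(r)}{j_l(2R)}Y,\qquad \sum_Yz_Y^2\le C\|\psi\|^2 .
$$
Only the degrees $l\ge m$ contribute to the integral, and for them $j_l(r)/j_l(2R)\le4\cdot2^{-m}W(r)$. Hence $\|Gf-u\|\le C2^{-m}\|f\|_W$. Since $W\le2^m$, \eqref{claim} follows.
\Fin

\begin{lemma}\label{L3}
Let $T\le1/2$ and $mT\le1$, and let $\|\cdot\|_*$ be either $\|\cdot\|$ or $\|\cdot\|_W$. Let $A(t)$ be a smooth family of operators on $[0,2T]$ with $\|A^{(k)}(t)\|_*\le M^{k+1}k!^s$ for all $k\ge0$. Let $\Phi(t)$ be the solution operator of $u_t=\Delta u+Au$ from time $0$ to time $t$. Then $[T,2T]$ can be divided into at most $C(1+Tm^{s-1})$ intervals, on each of which
$$
\|\Phi(t)-\Psi(t)\|_*\le e^{-m}
$$
for an operator-valued polynomial $\Psi$ of degree less than $m$. The constant $C$ depends only on $M$, $s$ and $R$.
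\end{lemma}

The proof is in Appendix A.

\medskip
\noindent{\sc Proof of Theorem \ref{T3}:}
Put $m=\lfloor\eps T^{-\beta}\rfloor$ and $\lambda=m/(20T)$. The number $\eps\in(0,1)$ will be fixed below, and the constants do not depend on it. Note that $mT\le\eps$.

We work on $[0,2T]$ with $\tilde a(t)=a(2T-t)$, so that the adjoint equation for the control interval $(0,T)$ is posed on $(T,2T)$. Let $\Phi(t,t')$ be the evolution operator of $\Delta+\tilde a+\kappa G$. It is uniformly bounded on $L^2(\Om)$.

Take $G_0$ and $S$ from Lemma \ref{L2}. For $u^0\in E_\lambda$, let $u$ solve
$$
u_t=\Delta u+\tilde au+\kappa G_0u,\qquad u(0)=u^0 .
$$
By Lemma \ref{L1}(iii), if $\eps$ is small,
\begin{equation}\label{uW}
\|u(t)\|_W\le Ce^{Cm^2T}\|u^0\|\le Ce^{m/10}\|u^0\|\qquad(0\le t\le2T).
\end{equation}

We impose two groups of linear conditions on $u^0$. First, apply Lemma \ref{L3} to the equation for $u$, in the norm $\|\cdot\|_W$. Require that $S\Psi(t)u^0\equiv0$ for each of the resulting polynomials. Then
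\begin{equation}\label{c1}
\|Su(t)\|\le Ce^{-m}\|u^0\|\qquad(T\le t\le2T).
\end{equation}

Secondly, $\Phi(2T,2T-t)^*$ is the solution operator of $y_t=\Delta y+ay+\kappa Gy$ from $0$ to $t$. By Lemma \ref{L3} in the norm $\|\cdot\|$, the function $t\mapsto\Phi(2T,t)$ is within $e^{-m}$ of a piecewise polynomial on $[0,T]$. Require that $\int_I t^kSu(t)\,dt=0$ for $0\le k<m$ on each piece $I$. By \eqref{uW},
\begin{equation}\label{c2}
\Big\|\int_0^T\Phi(2T,t)Su(t)\,dt\Big\|\le Ce^{-9m/10}\|u^0\|.
\end{equation}

In all, there are at most $Cm^N(1+Tm^{s-1})$ scalar conditions. By \eqref{Elam} and the definition of $\beta$, the ratio of this number to $\dim E_\lambda$ is at most
$$
C\big((mT)^{N/2}+T^{1+N/2}m^{N/2+s-1}\big)\le C\eps^{N/2}.
$$
We fix $\eps$ so that the ratio is less than $1$. Then some $u^0$ with $\|u^0\|=1$ satisfies all the conditions.

Put $\varphi(t)=\Phi(t,T)u(T)$ for $T\le t\le2T$. By Duhamel's formula,
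$$
\varphi(2T)=\Phi(2T,0)u^0-\kappa\int_0^T\Phi(2T,t)Su(t)\,dt .
$$
So Lemma \ref{L1}(i) and \eqref{c2} give $\|\varphi(2T)\|\ge C^{-1}e^{-m/10}$ for small $T$.

From \eqref{c1}, $\|\varphi-u\|\le Ce^{-m}$ on $[T,2T]$. Moreover $G\varphi=G_0u+Su+G(\varphi-u)$ and $W=2^m$ on $\Og$. Thus \eqref{uW} yields
$$
\|\varphi(t)\|_{L^2(\Og)}+\|G\varphi(t)\|_{L^2(\Og)}\le C2^{-m}e^{m/10}\qquad(T\le t\le 2T).
$$
By \eqref{obs}, both costs are at least $C^{-1}2^me^{-m/5}\ge C^{-1}e^{m/3}$, which proves the theorem.
\Fin

\section{A Gevrey potential of almost least cost}\label{S5}

In this section the hypotheses of Theorem \ref{T4} are in force. Thus $G=(-\Delta)^{-1}$, $\kappa=0$ and $\beta<1$. The potential will be a weak Gaussian bump that visits the points of a fine net one after another.

Choose $\chi_1,\chi\in C_c^\infty(\Om;[0,1])$ with $\chi_1=1$ near $\Om\setminus\Og$ and $\chi=1$ near $\supp\chi_1$. For large $m$, put
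$$
\tau=m^{-1/\beta}\log^3m,\qquad L=\lfloor m/\log^3m\rfloor,\qquad \ell=e^{-3}\sqrt{L\tau}.
$$
Note that $m\tau\to0$ as $m\to\infty$. Cover $\supp\chi_1$ by $J\le C\ell^{-N}$ balls $B(x_j,\ell)$ centered in it, and set
$$
h=\tau/J\ge C^{-1}\tau^{1+N/2}L^{N/2}\ge C^{-1}m^{1-s}\log^3m .
$$

Since $\sum_{k\ge1} 1/(k\log^2(k+2))<\infty$, there is $\zeta\in C_c^\infty((0,1);[0,1])$, equal to $1$ on $[1/4,3/4]$, with $|\zeta^{(k)}|\le C^{k+1}k!\log^{2k}(k+2)$ for all $k$; see \cite[Sections 1.3--1.4]{Ho}. On $Q_{2\tau}$ we define
$$
a_m(x,t)=e^{-m}\sum_{j=1}^J\zeta(t/h-j+1)\,e^{-|x-x_j|^2/(4\tau)}.
$$
Then, with constants independent of $k$ and $m$,
\begin{equation}\label{gev}
|\partial_t^ka_m|\le e^{-m}C^{k+1}k!\Big(\frac{m^{s-1}\log^2(k+2)}{\log^2m}\Big)^k\le e^{-m/2}C^{k+1}k!^s .
\end{equation}
For $k\le m$, the last inequality follows from $m^{(s-1)k}\le C^kk!^{s-1}e^{m/2}$. For $k\ge m$, it follows from $m^{s-1}/\log^2m\le k^{s-1}/\log^2k$.

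\begin{proposition}\label{P2}
For large $m$, every solution of $\varphi_t=\Delta\varphi+a_m\varphi$ satisfies
$$
\|\varphi(2\tau)\|\le2e^{3m}\|G\varphi\|_{L^2(\Og_{2\tau})}+e^{-L/2}\|\varphi(0)\|.
$$
\end{proposition}

\noindent{\sc Proof:}
Let $\|\varphi(0)\|=1$. Since $\|\varphi(t)\|\le2$, we may assume that
\begin{equation}\label{small}
\|G\varphi\|_{L^2(\Og_{2\tau})}\le e^{-3m}.
\end{equation}
Put $u=e^{t\Delta}\varphi(0)$, and let $V$ solve the heat equation in $\R^N$ with the same initial value, extended by zero. By the maximum principle, the Dirichlet and free heat kernels differ by at most $Ce^{-1/(Ct)}$ when one point lies in $\supp\chi$. As $m\tau\to0$, we get
\begin{equation}\label{close}
\|\varphi(t)-u(t)\|+\|u(t)-V(t)\|_{L^2(\supp\chi)}\le Ce^{-m}\qquad(0\le t\le2\tau).
\end{equation}

{\it Step 1: expansion around a point of the net.}
Fix $j$ and take $x_j$ as origin. Let $Y$ be a normalized spherical harmonic of degree $l<L$, and let $P=r^lY$ be the corresponding harmonic polynomial. For $t>0$ the function $V$ is entire in $x$. Substituting its power series in the heat equation shows that its component along $Y$ has the form
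\begin{equation}\label{series}
V_Y(r,t)=r^l\sum_{k\ge0}\frac{r^{2k}f^{(k)}(t)}{4^kk!\,(l+N/2)_k}.
\end{equation}
To identify $f$, write $V(t+\sigma)$ as the convolution of $V(t)$ with the heat kernel and extract the coefficient of $r^l$. The Funk--Hecke identity
$$
\int_{|\omega|=1}(\omega\cdot x)^lY(\omega)\,d\omega=\frac{2\pi^{N/2}\,l!}{2^l\,\Gamma(l+N/2)}P(x)
$$
gives
\begin{equation}\label{f}
f(t+\sigma)=\frac{2(4\sigma)^{-l-N/2}}{\Gamma(l+N/2)}\int_{\R^N}e^{-|x|^2/(4\sigma)}P(x)V(x,t)\,dx\qquad(t\ge0,\ \sigma>0).
\end{equation}
Taking $t=0$ and $\sigma$ complex, we see that $f$ is holomorphic, with $|f|\le m^{CL}$, in the rectangle
$$
\mathcal R=\{\tau/2\le\operatorname{Re}t\le3\tau,\ |\operatorname{Im}t|\le\tau\}.
$$
In particular, $|f'|\le m^{CL}$ on $[\tau,2\tau]$.

{\it Step 2: $f$ is small on a short interval.}
We have $\Delta(\chi P)\in C_c^\infty(\Og)$ and $\|\chi P\|_{H^4(\Om)}\le C^L$. The equation for $\varphi$ gives
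$$
(a_m\varphi,\chi P)=-\frac d{dt}\big(G\varphi,\Delta(\chi P)\big)+\big(G\varphi,\Delta^2(\chi P)\big).
$$
By \eqref{small}, this function has norm at most $C^Le^{-3m}$ in $H^{-1}(0,2\tau)$. On the middle half of $((j-1)h,jh)$, \eqref{close} and the decay of the Gaussian outside $\{\chi=1\}$ give
$$
e^m(a_m\varphi,\chi P)=\int_{\R^N}e^{-|x|^2/(4\tau)}PV\,dx+O(C^Le^{-m}).
$$
Test this identity with a non-negative mollifier of width $e^{-m}$, whose $H^1$ norm is $O(e^{3m/2})$. Using \eqref{f} with $\sigma=\tau$ and the bound on $f'$, we obtain
$$
|f|\le m^{CL}e^{-m/2}\quad\text{on an interval $I\subset[\tau,2\tau]$ of length } h/3 .
$$

{\it Step 3: $V$ is small in the ball.}
The harmonic measure of $I$ in $\mathcal R\setminus I$ is at least $1/(C\log m)$ at all points within $\tau/4$ of $[\tau,2\tau]$. To see this, let $t_0$ be the center of $I$. The Green function of $\mathbb C\setminus I$ with pole at infinity is
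$$
g_I(t)=\log(1+|t-t_0|/h)+O(1).
$$
In the disc $|t-t_0|\le\tau/2$, the harmonic measure is at least $1-g_I/\min_{|t-t_0|=\tau/2}g_I$. Since $\tau/h=J$ is large and at most $m^C$, this exceeds $1/(C\log m)$ for $|t-t_0|\le\tau/C$. Harnack's inequality extends the bound to the stated region.

Now $L\log m\le m/\log^2m$, so the two-constants theorem gives $|f|\le e^{-m/(C\log m)}$ in that region. We insert Cauchy's estimates in \eqref{series} and use $(l+N/2)_k\ge2^{-k}k!$. For large $m$,
$$
|V_Y(r,t)|\le e^{2\ell^2/\tau}e^{-m/(C\log m)}\le e^{-2L}\qquad(r\le\ell,\ \tau\le t\le2\tau,\ l<L).
$$

To treat the degrees $l\ge L$, note that for $t\ge\tau$ the Fourier transform bounds every directional derivative of $V$ of order $L$ by $C\tau^{-N/4}(L/\tau)^{L/2}$. Hence, in $B(x_j,\ell)$, $V$ differs from a polynomial of degree less than $L$ by at most
$$
C\tau^{-N/4}\frac{\ell^L(L/\tau)^{L/2}}{L!}\le m^Ce^{-2L}.
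$$
Such a polynomial has no component of degree $l\ge L$. Therefore $\|V(t)\|_{L^2(B(x_j,\ell))}\le m^Ce^{-2L}$. Summing over $j$ and using \eqref{close}, we find $\|\chi_1u(t)\|\le e^{-L}$ for $\tau\le t\le2\tau$.

{\it Step 4: the rest of the domain.}
By \eqref{small} and \eqref{close}, there is $t_*\in[\tau,2\tau]$ with $\|Gu(t_*)\|_{L^2(\Og)}\le C\tau^{-1/2}e^{-m}$. At that time, $\Delta((1-\chi_1^2)u)$ vanishes outside $\Og$ and has norm at most $C/\tau$. Thus
$$
\|u(t_*)\|^2=\|\chi_1u\|^2-\big(Gu,\Delta((1-\chi_1^2)u)\big)\le e^{-2L}+C\tau^{-3/2}e^{-m}.
$$
It follows that $\|\varphi(2\tau)\|\le\|u(t_*)\|+Ce^{-m}\le e^{-L/2}$.
\Fin

\noindent{\sc Proof of Theorem \ref{T4}:}
Consider \eqref{E} on $(0,2\tau)$ with the potential $a_m(2\tau-t)$. Proposition \ref{P2} bounds the linear form
$$
\big(bG\varphi|_{\Og_{2\tau}},\varphi(0)\big)\mapsto(y^0,\varphi(2\tau)).
$$
Extending it by the Hahn--Banach theorem and using \eqref{dual}, we get a control with
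$$
\|w\|_{L^2(\Og_{2\tau})}\le Ce^{3m}\|y^0\|,\qquad \|y(2\tau)\|\le e^{-L/2}\|y^0\|.
$$

For large $i$, let the $i$-th {\it block} consist of $i^4$ consecutive copies of this step with $m=2^i$. It lasts at most $Ci^72^{-i/\beta}$. It multiplies the norm of the state by at most $\exp(-i2^i)$, at a cost at most $C\exp(3\cdot2^i)$.

Let the $j$-th {\it chain} consist of the blocks $j,j+1,\dots$ in this order. Its duration is $T_j\le Cj^72^{-j/\beta}$. Since $\sum_i\exp((6-i)2^i)<\infty$, it drives every state to zero at a cost at most $C\exp(3\cdot2^j)$.

Put $t_j=\sum_{k\ge j}T_k\le Cj^72^{-j/\beta}$. For each large $j$, place the $j$-th chain on $(t_{j+1},t_j)$, and put $a=0$ elsewhere. The steps have disjoint supports in time, and each value of $m$ occurs finitely often. By \eqref{gev}, the series defining $a$ converges uniformly with all its time derivatives, and $a\in\mathcal G^s$.

Given a small $T$, take $j$ with $t_j<T\le t_{j-1}$ and control only during the $j$-th chain. From $T\le Cj^72^{-j/\beta}$ we get $j\le C|\log T|$, and then $2^j\le CT^{-\beta}|\log T|^7$. This gives the required bound.
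\Fin

\section{Appendix A: Proofs of two technical lemmas}

\noindent{\sc Proof of Lemma \ref{L1}:}
(i) As long as $u\ne0$, put $\hat u=u/\|u\|$ and $\Lambda=\|\nabla\hat u\|^2$. Then
$$
\Lambda'=-2\|(\Delta+\Lambda)\hat u\|^2-2((\Delta+\Lambda)\hat u,A\hat u)\le M^2/2,\qquad (\log\|u\|)'\ge-\Lambda-M .
$$
Integration gives the bound, and shows in particular that $u$ never vanishes.

(ii) Let $r_0(t)=\int_0^te^{(t-t')\Delta}F_t(t')\,dt'$. Its coefficient along $e_i$ is
$$
F_i(t)-\mu_i\int_0^te^{-\mu_i(t-t')}F_i(t')\,dt'.
$$
By Young's inequality, $\|r_0\|_{L^2(Q_T)}\le2\|F\|_{L^2(Q_T)}$. The difference $r-r_0$ solves the equation with source $Ar_0$ and zero initial value. Hence $\sup_t\|r-r_0\|\le C\sqrt T\|r_0\|_{L^2(Q_T)}$, and both estimates follow.

(iii) For $u(t)=\exp(te^{i\vartheta}\Delta)u^0$ with $|\vartheta|\le\pi/4$,
$$
\frac12\frac d{dt}\|Wu\|^2\le-\cos\vartheta\,\|W\nabla u\|^2+2\gamma\|W\nabla u\|\,\|Wu\|\le2\gamma^2\|Wu\|^2 .
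$$
This is the first assertion. The second follows from Duhamel's formula and Gronwall's lemma.
\Fin

\noindent{\sc Proof of Lemma \ref{L3}:}
Since $mT\le1$, Lemma \ref{L1}(iii) bounds by $e^{Cm}$ the evolution operators on $[0,2T]$, as well as $e^{\zeta\Delta}$ for $|\zeta|\le2T$, $|\arg\zeta|\le\pi/4$.

Fix $t_0\in[T,2T]$ and put $h=\nu\min\{T,m^{1-s}\}$, where $\nu>0$ is small and the constants do not depend on it. Let $\tilde A$ be the Taylor polynomial of $A$ at $t_0$ of degree $m-1$. For $k\le m$ we have $k!^{s-1}\le m^{(s-1)k}$. Therefore $\|\tilde A\|_*\le2M$ in the complex disc $|t-t_0|\le h$, and $\|A-\tilde A\|_*\le M(M\nu)^m$ at the points of $[0,2T]$ in this disc.

Put $t_1=t_0-h$ and solve
$$
\tilde\Phi(t)=e^{(t-t_1)\Delta}\Phi(t_1)+\int_{t_1}^te^{(t-t')\Delta}\tilde A(t')\tilde\Phi(t')\,dt'
$$
by Picard iteration, integrating along segments. The iteration converges in the intersection of the disc with the sector $|\arg(t-t_1)|<\pi/4$. The limit is holomorphic in the interior and bounded by $e^{Cm}$.

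This region contains the disc $|t-t_0|\le h/2$. Let $\Psi$ be the Taylor polynomial of $\tilde\Phi$ at $t_0$ of degree $m-1$. For $t\in[T,2T]$ with $|t-t_0|\le\nu h$, Duhamel's formula and Cauchy's estimates give
$$
\|\Phi(t)-\Psi(t)\|_*\le\|\Phi(t)-\tilde\Phi(t)\|_*+\|\tilde\Phi(t)-\Psi(t)\|_*\le(C\nu)^m .
$$
We fix $\nu$ with $C\nu\le e^{-1}$ and divide $[T,2T]$ into $\lceil T/(\nu h)\rceil$ equal intervals.
\Fin

\end{document}
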